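# Symbolic Functional Reconfiguration: Tight Bounds by Counting Equation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional reconfiguration asks whether a function, given by an ordered binary decision diagram (OBDD), can be assembled from a prescribed class of functions by a given circuit with $m$ gates, keeping all intermediate functions within width $w$. De Oliveira Oliveira and Van den Broeck gave a fixed-parameter linear algorithm whose dependence on $m$ and $w$ is $2^{O(mw^2\log w)}$.

For every finite gate basis containing AND, OR and NOT, we give an algorithm with dependence $2^{O(m\nu(w))}$. Here $\nu(w)$ is the logarithm of the number of solution sets of systems of gate equations in $w$ variables. It has order $w^2$ for the original basis, and $w^2\log w$ once if-then-else gates are added. The exponent is optimal in two senses. Unconditionally, algorithms making a constant number of passes over the OBDD need $2^{\Omega(m\nu(w))}$ bits of memory. For unrestricted algorithms, a smaller order of exponent is possible if and only if satisfiability is subexponential in pathwidth, which would imply FPT = W[1]. We prove the same results, with exponent $w^k$, for factoring an OBDD into a fixed number $k\ge2$ of narrower OBDDs.

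## 1 Introduction

A complex Boolean function is easier to store and to explain when it is a combination of simple ones. De Oliveira Oliveira and Van den Broeck [1] developed a symbolic framework for finding such combinations. The target is an OBDD $D$, the combination is a circuit $C$, and the permitted factors are described by a second-order finite automaton $\mathcal A$, that is, an automaton that reads OBDDs [2]. We study their central problem over a gate basis $\mathbb B$.

> **Problem name:** FunctionalReconfiguration over $\mathbb B$
>
> **Given:** Numbers $p<w$, an OBDD $D$, a circuit $C$ over $\mathbb B$ with $k$ inputs and $m$ gates, and a second-order automaton $\mathcal A$ over $p$-layers.
>
> **Question:** Are there $f_1,\dots,f_k\in\mathcal F(\mathcal A)$ such that $f_D=C(f_1,\dots,f_k)$ and every gate computes a function of width at most $w$?

For the basis {AND, OR, NOT}, the main technical theorem of [1] gives time $2^{O(mw^2\log w)}|\mathcal A|^k|D|$. Its proof uses automata with $2^{O(w^2\log w)}$ states that verify one gate. As an application, [1] decides in time $2^{w^{O(2^k)}}|D|$ whether an OBDD of width $w$ is an intersection of $k$ narrower ones. No lower bounds are given there.

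### 1.1 Our Results

For a gate $g$, consider systems of equations $y_{q_0}=g(y_{q_1},\dots,y_{q_r})$ in $u$ Boolean variables. Let $\nu_g(u)$ be the logarithm of the number of their solution sets. We show that the smallest automaton verifying $g$ on OBDDs of width $w$ has $2^{\Theta(\nu_g(w))}$ states (Theorem 6). Theorem 4 gives the following values.

| Gate $g$ | Order of $\nu_g(w)$ |
|---|---|
| identity, NOT, XOR | $w\log w$ |
| AND, OR, majority of three | $w^2$ |
| if-then-else | $w^2\log w$ |
| AND or OR of fixed fan-in $r\ge2$ | $w^r$ |

Let $\mathbb B$ be a finite basis containing AND, OR and NOT, and put $\nu=\max_{g\in\mathbb B}\nu_g$. We prove three results about FunctionalReconfiguration.

1. It can be solved in time $2^{O(m\nu(w))}|\mathcal A|^k|D|$ (Theorem 7).
2. For large $m$ and $w$, randomized algorithms making $P$ passes over $D$ need $2^{\Omega(m\nu(w))}/P$ bits of memory, even when $|\mathcal A|=2^{O(w)}$ (Theorem 9).
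3. The exponent of the running time can be lowered to $o(m\nu(w))$ if and only if CNF satisfiability is subexponential in pathwidth (Theorem 10). In particular, it cannot be lowered unless FPT = W[1].

Thus the logarithm in the bound of [1] can be removed, and nothing more unless FPT = W[1]. With if-then-else gates, the basic operation of OBDD packages, that bound is attained and has the right exponent.

Hardness does not require a complicated circuit or function class. For fixed $k\ge2$, the corresponding results hold for OBDD factorization with exponent $w^k$ (Theorem 11). For $k=2$, this concerns a single AND gate whose inputs are restricted only in width.

## 2 Preliminaries

### 2.1 Diagrams, Automata and Circuits

Write $[n]=\{1,\dots,n\}$. For $w\ge2$, a *$w$-layer* is a map $B:\{0,\dots,w-1\}\times\{0,1\}\to\{0,\dots,w-1\}$. An OBDD $D$ of width at most $w$ is a word of $w$-layers. It starts at node $0$, reads one bit per layer, and accepts if it ends at a nonzero node. Its function is $f_D$ and its number of nodes is $|D|$.

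In [1], unreachable nodes are deleted. This can be done while reading a diagram, using $w$ bits of memory or a factor $2^w$ in the number of states. None of our asymptotic bounds depends on this convention.

A *residual* of $f$ at level $\tau$ is a function obtained by fixing the first $\tau$ variables. The *width* of $f$ is the largest number of distinct residuals at one level. It is at most $w$ exactly when $f$ has an OBDD of width at most $w$.

A *second-order automaton* $\mathcal A$ is a nondeterministic finite automaton over layers. We write $\mathcal F(\mathcal A)$ for the functions of the OBDDs it accepts, and $|\mathcal A|$ for its number of states and transitions.

A *gate* is a nonconstant Boolean function. Throughout, $\mathbb B$ is a fixed finite set of gates containing AND, OR and NOT. Hidden constants may depend on the gates under discussion. Inputs count as gates of a circuit, so $k\le m$.

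### 2.2 Register Programs

A *program* acts on $s$ Boolean registers, whose initial values are arbitrary. It is a sequence of instructions of two kinds:

- *guess $z$* overwrites register $z$ with an arbitrary bit;
- *check $\gamma$* tests a clause $\gamma$ of three literals, with repetitions allowed.

The program is *satisfiable* if some run passes all checks. Longer clauses can be checked with two extra registers, by the usual splitting into a chain of short clauses. Regard each guess as introducing a new variable. Then, up to an additive constant in $s$, programs are the same as CNF formulas supplied with a path decomposition of their primal graph of width $s$. We consider the following statement.

> **(S)** Satisfiability of programs $\Pi$ with $s$ registers is decidable in time $2^{o(s)}|\Pi|^{O(1)}$.

All $o(\cdot)$ terms have a computable rate of convergence. Equivalently, an algorithm receives an extra integer $J$ and runs in time $h(J)2^{s/J}|\Pi|^{O(1)}$, where $h$ is computable and the polynomial is independent of $J$ [3, Chapter 16].

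By a standard argument, (S) implies FPT = W[1]. The existence of a $q$-clique in an $N$-vertex graph is expressed by $O(q^2N^2)$ clauses on $q\lceil\log_2N\rceil$ variables, and one takes $J=q$.

A *local encoding* of $s$-register programs into a set $\mathcal Y$ of OBDDs is a map
$$I_1\cdots I_T\ \longmapsto\ D_{\rm start}D_{I_1}\cdots D_{I_T}D_{\rm end}$$
whose value is in $\mathcal Y$ exactly when the program is satisfiable. The first and last words of layers are fixed, and $D_I$ depends only on the instruction $I$.

**Lemma 1.** If such an encoding exists, every bounded-error randomized algorithm deciding $\mathcal Y$ in $P$ passes over the layers uses $\Omega(2^s/P)$ bits of memory on some input.

*Proof.* Let Alice and Bob hold subsets of $\{0,1\}^{s-2}$. Each writes a program that excludes, by one long clause each, all assignments outside their set. The concatenated program is satisfiable exactly when the sets intersect. Each player can generate their own part of the OBDD, so they can simulate the algorithm by exchanging its memory at most $2P$ times. Disjointness on $N$ elements has randomized communication complexity $\Omega(N)$ [4]. ∎

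## 3 Automata vs Equation Systems

### 3.1 Counting Solution Sets

Let $g$ have arity $r$. A *$g$-system* on $y_1,\dots,y_u$ is a set $S$ of equations $y_{q_0}=g(y_{q_1},\dots,y_{q_r})$, in which variables may repeat. Its solution set is $\mathrm{Sol}(S)\subseteq\{0,1\}^u$. Let $N_g(u)$ be the number of distinct solution sets, and put $\nu_g(u)=\log_2N_g(u)$.

A system is *closed* if it contains every equation satisfied by all its solutions. Closed systems correspond bijectively to solution sets, with inclusions reversed. The equations of a closed system that use only a given subset of the variables form a closed system on that subset.

**Lemma 2.**

1. The function $\nu_g$ is nondecreasing, and $\nu_g(u)=\Omega(u\log u)$.
2. For $u\ge r+1$ and $t\ge1$, we have $t(\nu_g(u)-1)\le\nu_g(tu)\le O(t^{r+1}\nu_g(u))$.
3. The closed systems on $u$ variables can be listed in time $2^{\nu_g(u)+O(u)}$.

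*Proof.* (1) Adding unused variables gives monotonicity. Some setting of all but one argument turns $g$ into the identity or negation. Represent these constants by variables $z_0,z_1$. For a map $\pi:[h]\to[h]$, take the equations with output $y_i$ and remaining argument $x_{\pi(i)}$. The solutions with $z_0=0$ and $z_1=1$ determine $\pi$. Hence $N_g(2h+2)\ge h^h$.

(2) Products of nonempty solution sets give $N_g(tu)\ge(N_g(u)-1)^t$, and $N_g(u)\ge2$. For the upper bound, split the variables into $O(t)$ parts of size at most $u/(r+1)$. Call a union of at most $r+1$ parts a *window*. Every equation lies in a window, so a closed system is determined by its $O(t^{r+1})$ restrictions to windows.

(3) Start from the closure of the empty system, and repeatedly add an equation and take the closure. Each closure takes time $2^{O(u)}$. ∎

The first part of the next lemma is a familiar rank argument (see [5]). The second follows the spirit of the count of faces of the triangular polyhedron by Graham, Yao and Yao [6].

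**Lemma 3.**

1. If $g$ has degree $d$ over $\mathbb F_2$, then $\nu_g(u)=O(u^d\log u)$.
2. Suppose an integer polynomial $\Phi$ of degree at most $d$ is nonnegative on $\{0,1\}^{r+1}$, and vanishes there exactly when $y_0=g(y_1,\dots,y_r)$. Then $\nu_g(u)=O(u^d)$.

*Proof.* In both cases each equation says that a polynomial of degree at most $d$ vanishes. Such polynomials lie in a space of dimension $M=\binom{u+d}{d}$. Choosing a basis of their span gives an equivalent subsystem with at most $M$ equations. This proves (1).

In (2), add the polynomials of that subsystem. By nonnegativity, the Boolean zeros of the sum are exactly the solutions. The coefficient vector of the sum lies in $\mathbb Z^M$ and has $\ell_1$-norm at most $cM$, for an integer $c$ depending only on $\Phi$. There are at most $2^M\binom{(c+1)M}{M}=2^{O(M)}$ such vectors. ∎

**Theorem 4.** The orders of growth in the table of Section 1.1 are correct.

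*Proof.* The first row follows from Lemmas 2(1) and 3(1).

For AND of fan-in $r\ge2$, apply Lemma 3(2) with
$$\Phi=2y_0\sum_{i=1}^r(1-y_i)+\prod_{i=1}^ry_i-y_0 .$$
For the lower bound, reserve a variable $z$ and consider the equations $z=\bigwedge_{y\in T}y$, one for each $r$-set $T$ of other variables. Setting exactly the variables of $T$ to $1$ violates only the equation of $T$. Thus all subsets of these $\binom{u-1}{r}$ equations have different solution sets. OR is dual.

For majority, use $\Phi=L(L-1)$ with $L=y_1+y_2+y_3-2y_0$. The equations $z=\mathrm{MAJ}(y,y',z)$ give the lower bound as for binary AND.

If-then-else has degree two, which gives its upper bound. Given maps $\pi_1,\dots,\pi_h:[h]\to[h]$, take the equations
$$y_j=(\text{if }z_i\text{ then }x_{\pi_i(j)}\text{ else }y_j),\qquad i,j\in[h].$$
The solutions in which $z_i$ is the only nonzero $z$-variable determine $\pi_i$. So $N_g(3h)\ge h^{h^2}$. ∎

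Since $\mathbb B$ contains AND, we have $\nu(u)=\Omega(u^2)$.

### 3.2 Gates as Memory Cells

Let $Y$ be a set of variables partitioned into *blocks*. A *cell* consists of diagrams $M_0,\dots,M_r$. Each has a root, sinks $0$ and $1$, and a node for every variable in $Y$. Put $a_0=g(0,\dots,0)$ and $a_1=\dots=a_r=0$.

A *command* defines one layer of each $M_j$. Unless stated otherwise, nodes stay where they are.

- *Write* an equation $y_{q_0}=g(y_{q_1},\dots,y_{q_r})$ within one block: on bit $1$, the root goes to $y_{q_j}$.
- *Test* an assignment $\sigma$ to one block: on bit $1$, each node $y$ of the block goes to sink $\sigma(y)$.
- *Erase* a block: on both bits, its nodes go to sink $a_j$.
- *Skip*: nothing moves.

A final layer, reading a dummy bit, gives each sink its own value and every other node the value $a_j$. A command sequence is *consistent* if every tested assignment satisfies all equations previously written to its block and not since erased.

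**Observation 5.** We have $f_{M_0}=g(f_{M_1},\dots,f_{M_r})$ if and only if the sequence is consistent.

*Proof.* On any input, the diagrams leave the root together and enter sinks together, if at all. Their outputs are either $(a_0,\dots,a_r)$, or $(\sigma(y_{q_0}),\dots,\sigma(y_{q_r}))$ for a write and a later test of the same block with no erasure between them. Every such pair is realized by the input with $1$s at those two positions only. ∎

Let $R_g(w)$ consist of the tuples $(D_0,\dots,D_r)$ of OBDDs of equal length and width at most $w$ with $f_{D_0}=g(f_{D_1},\dots,f_{D_r})$. An automaton reads their layers in parallel.

**Theorem 6.** For $w\ge4$, the relation $R_g(w)$ has a deterministic automaton with at most $N_g((r+1)w)$ states, constructible in time $2^{O(\nu_g(w))}$. Every nondeterministic automaton for it has at least $N_g(w-3)$ states. Both numbers are $2^{\Theta(\nu_g(w))}$.

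*Proof.* Use a variable $(j,v)$ for each node $v$ of $D_j$. At a given level, let $S$ contain the equation $(0,v_0)=g((1,v_1),\dots,(r,v_r))$ whenever one input reaches the nodes $v_0,\dots,v_r$. The automaton stores $\mathrm{Sol}(S)$.

Suppose the next layers $B_0,\dots,B_r$ lead to the system $S'$. Define $\sigma^a(j,v)=\sigma(j,B_j(v,a))$. Then
$$\sigma\in\mathrm{Sol}(S')\iff\sigma^0,\sigma^1\in\mathrm{Sol}(S).\tag{1}$$
So each transition is well defined and computable in time $2^{O(w)}$. A state is final if it contains the assignment that is $1$ exactly on the nonzero nodes. There are $2^{O(w\log w)}$ letters, so Lemma 2 gives the construction time.

For the lower bound we use a fooling set [7]. Take a cell with one block of $w-3$ variables. For a closed system $S$, let $W_S$ write all its equations, and let $T_S$ test all its solutions. By Observation 5, $W_ST_{S'}$ followed by the final layer is accepted exactly when $\mathrm{Sol}(S')\subseteq\mathrm{Sol}(S)$. If accepting runs on $W_ST_S$ and $W_{S'}T_{S'}$ shared their state after the writes, both inclusions would hold, and so $S=S'$. The last assertion follows from Lemma 2. ∎

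## 4 Functional Reconfiguration

**Theorem 7.** FunctionalReconfiguration over $\mathbb B$ can be solved in time $2^{O(m\nu(w))}|\mathcal A|^k|D|$. If $D$ has width at most $w$, one pass and $2^{O(m\nu(w))}|\mathcal A|^k$ bits of memory suffice.

*Proof.* We follow the product construction of [1]. If $D$ is wider than $w$, minimize it in linear time and reject if it is still wider. Append two NOT gates to $C$, which changes neither its function nor the largest intermediate width.

Build an automaton that reads $D$ as the diagram of the last gate and guesses a layer for every other gate. It runs $\mathcal A$ on each input, and the automaton of Theorem 6 on each internal gate. It has $2^{O(m\nu(w))}|\mathcal A|^k$ states and transitions. Simulate it by maintaining its set of reachable states. ∎

The lower bounds rest on the following theorem, proved in Section 5.

**Theorem 8.** There is a constant $\kappa$ with the following property. Let $\ell,t\ge1$, $u\ge\kappa$ and $s\le\ell t\lfloor\nu(u)/2\rfloor$. There are a circuit $C$ with between $\ell$ and $\kappa\ell$ gates, an automaton $\mathcal A$ of size at most $2^{\kappa tu}$, and a local encoding of $s$-register programs into the positive targets for $(C,\mathcal A,w)$.

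The encoding is valid for every $w\ge\kappa tu$, and its targets have width at most $\kappa tu$. The instance for $\Pi$ is computable in time $2^{O(\nu(u)+tu)}(\ell|\Pi|)^{O(1)}$.

**Theorem 9.** For all sufficiently large $m$ and $w$, there are a circuit with at most $m$ gates and an automaton of size $2^{O(w)}$ for which every bounded-error $P$-pass algorithm needs $2^{\Omega(m\nu(w))}/P$ bits of memory on some target of width at most $w$.

*Proof.* In Theorem 8 take $t=1$, $\ell=\lfloor m/\kappa\rfloor$ and $u=\lfloor w/\kappa\rfloor$. By Lemma 2 we may take $s=\Omega(m\nu(w))$. Apply Lemma 1. ∎

Here $|\mathcal A|^k=2^{O(mw)}$, so the exponent matches Theorem 7. The hard targets are exponentially long, however, so Theorem 9 does not bound the parameter dependence of algorithms that store their input. The next theorem deals with those.

**Theorem 10.** For FunctionalReconfiguration over $\mathbb B$, the following are equivalent. Each implies FPT = W[1].

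1. Statement (S) holds.
2. The problem is solvable in time $2^{\eta m\nu(w)}(|\mathcal A|^k|D|)^{O(1)}$, where $\eta=o(1)$ as $\min(m,w)\to\infty$.
3. Its restriction to $m\le\kappa$ is solvable in time $2^{o(\nu(w))}(|\mathcal A||D|)^{O(1)}$.

*Proof.* Let $r$ be the largest arity in $\mathbb B$.

*(2) or (3) implies (1).* Fix $J$. Under (3), take $\ell=1$ and $t=J$. Under (2), take $t=1$ and $\ell\ge J$ so large that $\eta\le1/J$ whenever $m,w\ge\ell$. We may assume that $s$ exceeds any given computable function of $J$, since otherwise we can track all $2^s$ register contents.

Apply Theorem 8 with the least permitted $u$ and with $w=\kappa tu$. Minimality and Lemma 2 give $\ell t\nu(u)=O(s)$. Hence $\nu(u)=O(s/J)$ and $\ell tu=O(\sqrt{\ell ts})=O(s/J)$. So both the reduction time and $(|\mathcal A|^k|D|)^{O(1)}$ are at most $2^{O(s/J)}|\Pi|^{O(1)}$.

Under (2), the remaining exponent is $\eta m\nu(w)=O(s/J)$. Under (3), we have $\nu(w)=O(J^rs)$, so $o(\nu(w))\le s/J$ for large $s$. This proves (S).

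*(1) implies (2) and (3).* Fix $J$ and assume $w\ge(r+1)J$. As in Lemma 2, cover the variables from the proof of Theorem 6 by $O(J^{r+1})$ windows of size at most $w/J$. Tabulate the closed systems on that many variables. By Lemma 2 this takes time $2^{\nu(w)/J+O(w)}$.

A nondeterministic machine now guesses the layers as in Theorem 7. For each gate it stores one table index per window, representing the union of the indexed systems. Initially it checks that this union contains the equation of the roots. At each layer it guesses new indices and checks that both images of every old equation belong to the new union. At the end it checks that the assignment indicating the nonzero nodes is a solution.

The machine is sound, because the union always contains the equations of all reachable tuples. It is complete, because by (1) it may store their closure at every level. If $N$ is the length of the instance and tables together, it uses time polynomial in $N$ and $J$, and work space
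$$O(J^{r+1}m\nu(w)+k\log|\mathcal A|+\log N).$$

The Cook–Levin construction, keeping only two consecutive configurations in registers, gives a program of polynomial length with this order of registers. Solve it by (S) with parameter $J^{r+2}$. The total time is $h'(J)2^{O(m\nu(w)/J+w)}(|\mathcal A|^k|D|)^{O(1)}$ for a computable $h'$. Letting $J$ grow sufficiently slowly with $w$ gives (2) and (3). ∎

## 5 Proof of Theorem 8

We store the registers in $\ell$ cells, whose diagrams are factors of the decomposition. The factors are chosen independently, so the circuit must force them to execute a common sequence of commands.

### 5.1 Scripts

Choose $g\in\mathbb B$ with $\nu_g(u)=\nu(u)$, let $r$ be its arity, and put $b=\lfloor\nu(u)/2\rfloor$. A system has at most $u^{r+1}$ equations. So for large $u$ there are distinct closed systems $S_\beta$, $\beta\in\{0,1\}^b$, of equal cardinality. None contains another, and hence
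$$\mathrm{Sol}(S_{\beta'})\subseteq\mathrm{Sol}(S_\beta)\iff\beta=\beta'.\tag{2}$$

Take $\ell$ cells, each with $t$ blocks of $u$ variables. Assign $b$ registers to each block, adding unused ones if needed. On a given block, let $W_\beta$ write $S_\beta$ and let $T_\beta$ test all its solutions. We translate a program into a sequence of *menus*, each a list of alternative command sequences.

- First, each block has a menu with alternatives $W_\beta$ for all $\beta$.
- A guess of $z$ has the alternatives "$T_\beta$, erase, $W_{\beta'}$" on the block of $z$, for all $\beta,\beta'$ agreeing outside $z$.
- A check has the alternatives $T_\beta$ on the block of one of its literals, for all $\beta$ satisfying that literal.

A *selection* chooses one alternative from every menu. By (2), the program is satisfiable exactly when some selection is consistent in all cells.

Write the menus as a word $y$, the *script*, with delimiters for menus and alternatives. A command for cell $i$ is written as a marker followed by $\ell$ letters, of which the $i$th is the command and the others are skips.

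Represent a selection by the bit string $\alpha_0$ of length $|y|$ that indicates the markers in the chosen alternatives. An automaton with $O(1)$ states can check that a bit string has this form, reading it alongside the script. Let $\alpha^+$ denote $\alpha$ shifted one place to the right, with a leading zero, and put $\alpha_i=\alpha_{i-1}^+$. Then $\alpha_i$ indicates exactly the selected commands of cell $i$.

### 5.2 The Function Class

For a bit string $\alpha$, put $\langle\alpha\rangle(x)=\bigvee_\tau(\alpha_\tau\wedge x_\tau)$. Encode script letters by $O(tu)$ bits, addressed by a binary string $a$. For a word $y'$ of such letters, put
$$\langle y'\rangle(a,x)=\bigvee_\tau\bigl(x_\tau\wedge\text{bit }a\text{ of }y'_\tau\bigr).$$
These functions determine $\alpha$ and $y'$, and have widths at most $2$ and $O(tu)$ respectively.

There are $2r+3$ *types*: the controller, and the pairs $(\pi,j)$ with $\pi\in\{0,1\}$ and $0\le j\le r$. Put $K=2r+10$. Our functions read $(c,a,x)$ and a final dummy bit, where $c\in\{0,1\}^K$. The Hamming weights $2,\dots,K-1$ of $c$ name *zones*. There is one zone for each type, two script zones, two signal zones numbered $0$ and $1$, and one memory zone.

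A *typed function* is specified by a type, a word $y'$ and a bit string $\alpha$ of the same length. For the controller, $(y',\alpha)$ must be accepted by the selection automaton. The function is $0$ outside the zones and has the following values inside them.

| Zone | Controller | Type $(\pi,j)$ |
|---|---|---|
| type zones | $1$ on its own, else $0$ | $1$ on its own, else $0$ |
| script zones | $\langle y'\rangle$ | $\langle y'\rangle$ |
| signal zones | $\langle\alpha\rangle$ on zone $0$, else $0$ | $\langle\alpha\rangle$ on zone $1-\pi$, and $\langle\alpha^+\rangle$ on zone $\pi$ |
| memory zone | $0$ | $f_{M_j}$ |

Here $M_j$ executes the commands of $y'$ at positions indicated by $\alpha^+$, and skips everywhere else.

Let $\mathcal A$ represent all typed functions and the coordinate functions $c_1,\dots,c_K$. Their diagrams begin with a decision tree for $(c,a)$ and have width $p=O(tu)$. For a fixed type, each later layer but the last is determined by the current letter and the current and previous bits of $\alpha$. Hence $|\mathcal A|=2^{O(tu)}$.

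### 5.3 Main Development

The circuit has inputs $X_1,\dots,X_K$, an input $F_{0,0}$ intended to be a controller, and inputs $F_{i,j}$ of intended type $(i\bmod2,j)$ for $i\in[\ell]$ and $0\le j\le r$. Its output depends on the Hamming weight of $(X_1,\dots,X_K)$ as follows.

- At weight $0$ it is $0$. At weights $1$ and $K$ it is $1$.
- On a type zone it is the conjunction of the inputs intended to have that type.
- On the first script zone it is the conjunction of all $F$-inputs. On the second it is their disjunction.
- On signal zone $\pi$ it tests $F_{i,j}=F_{i-1,0}$ for all $j$ and all $i\in[\ell]$ with $i-1\equiv\pi\pmod2$.
- On the memory zone it tests $F_{i,0}=g(F_{i,1},\dots,F_{i,r})$ for all $i\in[\ell]$, using one $g$-gate for each $i$.

Each weight has its own subcircuit. Its $F$-inputs and its output are conjoined with the indicator of that weight, and the results are joined by OR. Equality is computed as $(A\wedge B)\vee(\neg A\wedge\neg B)$. The circuit has $\Theta(\ell)$ gates.

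The target is $0$ when $c=0$, is $\langle y\rangle$ on the script zones, and is $1$ elsewhere. It has width $O(tu)$. Apart from a fixed beginning and end, its diagram has one layer per script letter, so the encoding is local. Lemma 2(3) gives the stated construction time.

Suppose a decomposition exists. When $c$ is the $i$th unit vector, the target is $1$, so some $X$-input is $1$. The only member of the class that is nonzero there is $c_i$. Therefore the $X$-inputs are $c_1,\dots,c_K$ in some order, and the circuit sees the true weight of $c$.

No coordinate function is identically $1$ on a zone, so the type zones force every $F$-input to have its intended type. On the script zones, the conjunction and disjunction both equal $\langle y\rangle$, so every $F$-input has $y'=y$. The controller thus carries a selection $\alpha_0$. By induction, the signal zones force $F_{i,j}$ to carry $\alpha_{i-1}$, and hence to execute the selected commands of cell $i$. By the memory zone and Observation 5, all cells are consistent. So the program is satisfiable.

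Conversely, a consistent selection gives a decomposition by these intended functions. For fixed $c$, the subcircuits of the other weights receive only zeros. In the active subcircuit, both sides of every equality test coincide. Consequently each gate computes a constant, the restriction of an input, or the negation of such a restriction. Every gate therefore has width at most $2^Kp=O(tu)$. Choosing $\kappa$ large enough completes the proof. ∎

## 6 Application: OBDD Factorization

In *$k$-Factorization* we are given an OBDD $D$ of width at most $w$, and ask whether $f_D$ is a conjunction of $k$ functions of width at most $w-1$.

**Theorem 11.** Fix $k\ge2$.

1. $k$-Factorization can be solved in time $2^{O(w^k)}|D|$, in one pass with $2^{O(w^k)}$ bits of memory.
2. For large $w$, every bounded-error $P$-pass algorithm needs $2^{\Omega(w^k)}/P$ bits.
3. The problem is NP-complete. It can be solved in time $2^{o(w^k)}|D|^{O(1)}$ if and only if (S) holds.

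We construct a local encoding of programs with $\Omega(w^k)$ registers. The difficulty is that a factor may be almost as wide as the target, and no automaton controls its behaviour. By complementation, we work with disjunctions.

### 6.1 Colouring Programs

Let $Q$ be a set of colours and $U\supseteq Q$ a set of symbols. A *class* is a tuple $\lambda=(\lambda_2,\dots,\lambda_k)\in U^{k-1}$. A *colouring program* builds a graph by two operations.

- *Add$(\lambda,\mathcal N)$* creates a present vertex of class $\lambda$, adjacent to all earlier present vertices with class in $\mathcal N$.
- *Clear$(y)$*, for $y\notin Q$, makes all existing vertices whose class contains $y$ cease to be present. They remain in the graph.

The program begins by adding, for each $j\in Q$, an *anchor* of class $(j,\dots,j)$ with $\mathcal N=\emptyset$. No other vertex has a symbol of $Q$ in its class. A *solution* is a proper $Q$-colouring that gives anchor $j$ colour $j$. Adjacency to anchors lets us prescribe a list of colours for any later vertex.

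We simulate $u^k$ registers, indexed by $(a,\lambda)\in[u]\times[u]^{k-1}$. Put
$$Q=([u]\times\{0,1\})\cup\{*_1,*_2\},\qquad U=Q\sqcup[u]\sqcup[u]'\sqcup\{\diamond\},$$
where $[u]'$ is a copy of $[u]$. Register $(a,\lambda)$ is a present vertex of class $\lambda$ with list $\{(a,0),(a,1)\}$. We add these vertices after the anchors.

For a guess of $z$, add a copy of each register vertex in the primed class $\lambda'$, with the same list. Make it adjacent to class $\lambda$ unless the register is $z$. Lists within a class are disjoint, so this flips every value except that of $z$, which becomes free. Clear $[u]$, copy back in the same way, and clear $[u]'$.

For a check, add three mutually adjacent vertices of class $(\diamond,\dots,\diamond)$. If the $i$th literal says that register $(a,\lambda)$ has value $\epsilon$, give the $i$th vertex the list $\{*_1,*_2,(a,1-\epsilon)\}$ and make it adjacent to class $\lambda$. The triangle is colourable exactly when some literal is true. Then clear $\diamond$.

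The resulting colouring program has a solution exactly when the register program is satisfiable.

### 6.2 The Target

The *core* of the target is a layered diagram with the following nodes:

- a rejecting sink $\bot$ and an accepting sink $\top$;
- three roots $\mathsf a,\mathsf b,\mathsf h$;
- *label nodes* $[i,y]$ for $2\le i\le k$ and $y\in U$;
- *colour nodes* $\hat\jmath$ for $j\in Q$;
- *temporary nodes*, forming the set $T=\{d,d_2,\dots,d_k\}$.

Let $w=4+(k-1)|U|+|Q|+k=O(u)$, the number of nodes other than $\mathsf b$. Adding unused label nodes gives any larger value of $w$.

There are three kinds of layer, and unmentioned transitions stay in place. A root *spawns* a node by going to it on bit $1$. A *move* redirects specified nodes on both bits. In *test$(Z)$*, bit $1$ sends the roots, $\bot$ and the nodes of $Z$ to $\bot$, and all other nodes to $\top$. The layers are as follows.

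1. At the start, $\mathsf a$ spawns $\top$ and every label node. Then $\mathsf b$ spawns every colour node and moves to $\bot$.
2. When Add$(\lambda,\mathcal N)$ creates $v$, the root $\mathsf a$ spawns $d_2,\dots,d_k$. Next $\mathsf h$ spawns $d$, in what we call the *layer of $v$*. Then come:
   - the *guard*, test$(T)$;
   - the *colour test*, test$(T\setminus\{d\})$;
   - for each $\mu\in\mathcal N$, an *edge test*, test$(T\cup\{[i,\mu_i]:2\le i\le k\})$.

   Finally each $d_i$ moves to $[i,\lambda_i]$. The node $d$ moves to $\hat\jmath$ if $v$ is anchor $j$, and otherwise to $\top$.
3. For Clear$(y)$ and each $i$, perform test$(\{[i,y]\})$, move $[i,y]$ to $\top$, and let $\mathsf a$ spawn $[i,y]$ again.
4. At the end, for each $j\in Q$ perform the *anchor test* with $Z=\{\hat\jmath\}\cup\{[i,y]:2\le i\le k,\ y\in Q\}$. Then perform a singleton test for each label node.

A *field* encodes a number in $\{0,\dots,w-2\}$ by writing its $\lceil\log_2w\rceil$-bit representation twice, most significant bit first. A sequence of numbers is *admissible* if its zeros precede all its nonzero entries. The target $f$ reads four parts in order, and rejects malformed inputs.

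- A prefix of $k-1$ fields must encode an admissible sequence $c_1,\dots,c_{k-1}$.
- Two bits choose a root. Root $\mathsf a$ is always allowed, $\mathsf b$ is allowed if $c_{k-1}\notin\{2,\dots,k\}$, and $\mathsf h$ is allowed if all $c_j$ are zero.
- The core is run from that root.
- A suffix of the length of $k-1$ fields is read. From $\mathsf h$, it is accepted if it encodes $k-1$ nonzero numbers. From $\bot$ it is rejected, and from every other node it is always accepted.

This diagram has width at most $w$. In the core, $\mathsf b$ never coexists with temporary nodes. From the midpoint of a prefix field onward, one needs $\bot$ and one node per value. For a suffix field, one needs both sinks and one node per nonzero value. Before a midpoint, $w/2+2$ nodes suffice: there are at most $w/2$ partial numbers, and the earlier fields matter only for the partial number consisting of zeros. Choosing the root needs at most seven nodes.

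### 6.3 Correctness

**Lemma 12.** If the colouring program has a solution $\chi$, then $f$ is a disjunction of $k$ functions of width at most $w-1$.

*Proof.* We obtain factor $i$ by modifying the target. It rejects prefixes containing the value $i$, and from $\mathsf h$ it rejects suffixes containing $i$. For $i\ge2$, the root $\mathsf h$ spawns $d_i$ instead of $d$. Factor $1$ disallows $\mathsf b$. While $v$ is added, factor $1$ uses $\widehat{\chi(v)}$ in place of $d$ in the spawn and the tests, and omits the move of $d$. Each factor saves one node in every field and never uses $d$, so its width is at most $w-1$.

Every prefix or suffix omits some value in $[k]$. Every prefix allowing $\mathsf b$ omits some value in $\{2,\dots,k\}$. It remains to consider inputs that leave $\mathsf h$ at the layer of a vertex $v$. If no later test reads $1$, the target and all factors accept. Otherwise consider the first such test.

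The target rejects exactly when this is the guard or an edge test of $v$, or when $v$ is anchor $j$ and this is anchor test $j$. In those cases all factors reject.

In the other cases, factor $1$ can reject only at an anchor test, with $v$ not an anchor, or at a guard or edge test of a later vertex $v'$ with $\chi(v')=\chi(v)$. At such an anchor test or guard, factor $2$ accepts. If factors $2,\dots,k$ all rejected at the edge test for $\mu$, then $v$ would be present and of class $\mu$. It would then be adjacent to $v'$, which is impossible. ∎

For the converse, let $f=f_1\vee\dots\vee f_k$ with all $f_i$ of width at most $w-1$. As $f_i\le f$, each factor has the zero residual at every level where $f$ has it. We identify nodes with their residuals. Let $\omega$ be the prefix of zeros followed by the choice of $\mathsf h$.

**Lemma 13.** After renumbering the factors, the following hold.

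1. Every factor has the residual $\mathsf a$, and every $f_i$ with $i\ge2$ has the residual $\mathsf b$.
2. Every factor accepts some input consisting of $\omega$, zeros throughout the core, and a suffix.

*Proof.* At the midpoint of prefix field $j$, nonzero residuals reached by different values are distinct, since the value must be repeated. There are $w-1$ values, and $f_i$ has at most $w-2$ nonzero residuals. So there is a value $o(i,j)$ such that $f_i$ accepts no input with $c_j=o(i,j)$.

We claim that any set $I$ of $n\le k-1$ factors vanishes on all extensions of some admissible sequence of length $n$. This is trivial for $n=0$. If $o(i,n)\ne0$ for some $i\in I$, apply induction to $I\setminus\{i\}$ and append $o(i,n)$. Otherwise take $n$ zeros.

Apply the claim to all factors other than $f_i$. After the resulting prefix, $f_i$ equals $f$, so it has the residual $\mathsf a$.

In particular, every factor has both constant residuals throughout the suffix. After $\omega$ and an all-zero core input, it must therefore omit one of the $w-2$ permitted values in each suffix field. Use one field to defeat each factor other than $f_i$. The resulting input is accepted by $f$, and hence by $f_i$. This proves (2), and shows that all $o(i,j)$ are nonzero.

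The $k$ values $o(i,k-1)$ are distinct. Otherwise we could defeat two factors in the last prefix field and the remaining ones before it, although $f$ is nonzero after every admissible prefix. So we may renumber to obtain $o(1,k-1)\notin\{2,\dots,k\}$. For $i\ge2$, defeat all factors except $f_1$ and $f_i$ in the first $k-2$ fields, and append $o(1,k-1)$. Now $f_i$ equals $f$, and $\mathsf b$ is allowed. ∎

**Lemma 14.** The colouring program has a solution.

*Proof.* A residual *passes* a later test if it accepts the continuation whose only $1$ is at that test. Otherwise it *fails* the test. For a vertex $v$, read $\omega$, then zeros, then a $1$ at the layer of $v$. Let $f_i^v$ be the resulting residual of $f_i$. Let $H_i$ be the residual obtained with a $0$ at that layer instead. At this level, $\bigvee_if_i^v=d$ and $H_i\le\mathsf h$.

*Step 1: the residuals of $f_2,\dots,f_k$.* At this level the $w-2$ nodes other than $d,\mathsf h,\mathsf b$ have distinct residuals, for the following reasons.

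- Only $\bot$ rejects the all-zero continuation.
- Among the rest, only $\mathsf a$ fails all tests.
- Among the rest, only $d_2,\dots,d_k$ fail the guard, and they move to different label nodes.
- Each label node is separated from the other label nodes, the colour nodes and $\top$ by its next singleton test.
- The anchor tests separate the colour nodes from each other and from $\top$.

By Lemma 13(1), each $f_i$ with $i\ge2$ has all these residuals. It also has $H_i$, which is nonzero by Lemma 13(2) and rejects the all-zero continuation. These are therefore all of its $w-1$ residuals.

Since $f_i^v$ fails the guard, it is one of $\bot,\mathsf a,H_i,d_2,\dots,d_k$. Hence, for $i\ge2$, it fails:

- the colour test of $v$;
- every later edge test for the class of $v$ while $v$ is present;
- every anchor test, if $v$ is an anchor.

On all these tests $f_1^v$ must agree with the target.

*Step 2: the residuals of $f_1$.* Let $v$ not be an anchor. Continue the residual of $f_1$ for anchor $j$ with zeros through the layer of $v$, and call the result $A_j$. By Step 1, $A_j$ fails anchor test $j$ and passes the other anchor tests.

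In contrast, $H_1$, $\bot$ and the nodes reachable from $\mathsf a$ each treat all anchor tests alike. By Lemma 13 and the separations above, they provide $w-1-|Q|$ distinct residuals of $f_1$. Together with the $A_j$, they exhaust its residuals.

The residual $f_1^v$ fails the guard and passes the colour test of $v$. None of the former $w-1-|Q|$ residuals does both. So $f_1^v=A_j$ for some $j$, and we put $\chi(v)=j$. Give each anchor its own colour.

*Step 3: the colouring is proper.* Let $v$ be adjacent to a later vertex $v'$, and consider the edge test of $v'$ for the class of $v$. By Step 1, $f_1^v$ passes it. The residual $f_1^{v'}$ fails it, because $d$ does. Each of the two behaves on this test like the anchor of its colour. Hence $\chi(v)\ne\chi(v')$. ∎

*Proof of Theorem 11.* For (1), guess the layers of the factors and simulate the automaton of Theorem 6 for AND of fan-in $k$. It has $2^{O(w^k)}$ states by Theorem 4.

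Lemmas 12–14 give a polynomial-time local encoding of programs with $u^k=\Omega(w^k)$ registers. Lemma 1 then gives (2). The encoding also gives NP-hardness, and shows that time $2^{o(w^k)}|D|^{O(1)}$ implies (S). Membership in NP follows by guessing the factors and checking their product, since $k$ is fixed. Finally, (S) implies that running time by the second half of the proof of Theorem 10, applied to one AND gate of fan-in $k$ and the automaton accepting all words of $(w-1)$-layers. ∎

## 7 Conclusion and Related Work

The cost of verifying a gate on OBDDs is governed by the number of inequivalent equation systems that the gate defines. For bases containing AND, OR and NOT, the same number governs functional reconfiguration. We have not determined the constants in the exponents, nor the order of $\nu_g$ for every gate.

Solution sets have been counted before for clauses, for example by Ilinca and Kahn [8]. Our $\nu_g$ is also related to *non-redundancy*, the largest size of a system in which no constraint follows from the others [9, 10]. Subsets of such a system are inequivalent, and every system has an equivalent non-redundant subsystem. So $\nu_g(u)$ lies between the non-redundancy of the equation of $g$ and $O(\log u)$ times that number. AND and if-then-else attain the two ends, which is why non-redundancy alone does not give the exponent.

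Basing hardness on satisfiability parameterized by pathwidth, and proving equivalences with it, follows Lampis [11]. We do not assume the exponential time hypothesis. Indeed, Kundu et al. [12] build on a recent subexponential algorithm for formulas of bounded clause length. Statement (S) asks for more than this, and our equivalences hold however it is settled.

Factorization of deterministic automata was introduced by Kupferman and Mosheiff [13]. With an unrestricted number of factors, the corresponding primality problem was recently shown NP-hard [14] and then EXPSPACE-complete [15]. Those results measure the total number of states of automata that may have cycles, whereas Theorem 11 concerns width and a fixed number of factors. Encoding colourings by merged states goes back to Pfleeger [16], and related hardness for incompletely specified OBDDs is due to Sauerhoff and Wegener [17]. Section 6 adds a way to force one factor to carry the colouring, while the other $k-1$ factors jointly address $\Omega(w^{k-1})$ vertex classes.
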